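\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Car}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Carleson's theorem for log-concave variables on the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the orthogonal polynomials of every log-concave density $w$ on the real line satisfy Carleson's maximal inequality in $L^2(w)$, with one absolute constant. For every such $w$, the partial sums are uniformly bounded in the norm $\|f\sqrt w\|_p$ exactly when $4/3<p<4$, and in this range the expansions converge in norm and almost everywhere on the support of $w$.
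\end{abstract}
\maketitle

\section{Introduction}

Let $X$ be a real random variable with log-concave density $w$, and let $p_0,p_1,\dots$ be its orthonormal polynomials. The least squares approximation of a function $f$ by polynomials of degree less than $n$ is
\[
 S_nf=\sum_{j<n}\E[f(X)p_j(X)]\,p_j .
\]
We study the convergence of $S_nf$ with no assumption on $w$ other than log-concavity. The density need not be smooth or symmetric, and its support may be an interval, a half-line or the line. Below, $\|\cdot\|_p$ is the norm of $L^p(\R,dx)$.

\begin{thm}\label{thm: carleson}
There is an absolute constant $C$ such that for every $X$ with log-concave density $w$ on $\R$ and every $f\in L^2(w)$,
\[
 \E\sup_n|S_nf(X)|^2\le C\,\E|f(X)|^2 .
\]
More generally, for $8/5<p<4$ there is $C_p$, depending only on $p$, such that
\begin{equation}\label{eq: maximal}
 \big\|\sup_n|S_nf|\sqrt w\big\|_p\le C_p\|f\sqrt w\|_p .
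\end{equation}
\end{thm}

In particular $\sum c_jp_j(X)$ converges almost surely whenever $\sum c_j^2<\infty$. For general orthonormal systems this is false, by a theorem of Menshov. For the trigonometric system it is the theorem of Carleson \cite{Car}, extended to $L^p$ by Hunt \cite{Hunt}. Almost everywhere convergence was carried over to Jacobi and generalized Jacobi expansions by Gilbert \cite{Gil}, Pollard \cite{Pol72} and Badkov \cite{Bad}, and to Hermite and Laguerre expansions by Muckenhoupt \cite{Muc}.

Our second result determines the range of mean convergence, which turns out to be the same for all log-concave densities.

\begin{thm}\label{thm: mean}
Let $w$ be a log-concave density on $\R$. If $4/3<p<4$ and $f\sqrt w\in L^p$, then
\begin{equation}\label{eq: mean}
 \sup_n\|(S_nf)\sqrt w\|_p\le C_p\|f\sqrt w\|_p,
\end{equation}
with $C_p$ depending only on $p$. Moreover $\|(S_nf-f)\sqrt w\|_p\to0$, and $S_nf\to f$ almost everywhere on $\{w>0\}$. For any other $p\in[1,\infty]$, inequality \eqref{eq: mean} fails, even with a constant depending on $w$.
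\end{thm}

The range $4/3<p<4$ was found for the uniform density by Pollard \cite{Pol47} and Newman and Rudin \cite{NR}, and for the Gaussian and exponential densities by Askey and Wainger \cite{AW}. Jha and Lubinsky \cite{JL} treated mean convergence for Freud weights, for which $-\log w$ is even, smooth and of regular polynomial growth; see also \cite[Section 10]{Lub}. We know of no earlier result on mean or almost everywhere convergence that assumes only log-concavity. The global inequality \eqref{eq: maximal} does not extend to the whole range of Theorem \ref{thm: mean}: we will see that it fails for the exponential density when $p<3/2$. We do not decide it for $3/2\le p\le 8/5$.

Our starting point is the anti-concentration inequality
\[
 2\Var(X)\le \frac1{w^2(t)}+(\E X-t)^2
\]
of Gaxiola, Melbourne, Pigno and Pollard \cite{GMPP}. It bounds $p_0^2w$ pointwise, uniformly over log-concave densities, and is proved by a reduction to the asymmetric Laplace densities. We need pointwise bounds with the same uniformity in every degree (Corollary \ref{cor: pointwise}). The asymmetric Laplace densities are again the basic case. The equilibrium measure of a smooth log-concave weight is a mixture of theirs, and this gives it a regularity that does not depend on the weight. Pointwise bounds of this kind, under smoothness and growth conditions and with constants depending on the weight, are due to Levin and Lubinsky \cite{LL}. For bounds uniform in the parameters of Jacobi weights see \cite{Kra,BL}.

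Several ideas in the proof come from elsewhere. We pair a polynomial with its Cauchy transform as in the Riemann--Hilbert method \cite{FIK,DKMVZ}, and we extend the weight non-analytically as McLaughlin and Miller do in \cite{MM}, where $\log w$ has two Lipschitz derivatives. No local model is available at the endpoints in our generality, and a Harnack-type inequality takes its place. The splitting of the kernel into weighted Hilbert transforms is Pollard's \cite{Pol47}. The time-frequency input is the Carleson theorem of Becker, van Doorn, Jamneshan, Srivastava and Thiele \cite{BDJST}, which we use as a black box.

Section \ref{sec: defn} contains definitions and the estimates for equilibrium measures. The pointwise bounds are obtained in Section \ref{sec: pointwise}. Section \ref{sec: mean} treats mean convergence, and Section \ref{sec: maximal} treats the maximal inequality and almost everywhere convergence. In Section \ref{sec: modulation} we check that our phases satisfy the hypotheses of \cite{BDJST}.

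\section{Definitions}\label{sec: defn}

We write $a\lesssim b$ when $a\le Cb$ with $C$ absolute, or depending only on exponents called $p$ and $q$. The notation $a\asymp b$ means $a\lesssim b\lesssim a$. We put $B(x,R)=[x-R,x+R]$ and $\M_qg=(\M|g|^q)^{1/q}$, where $\M$ is the Hardy--Littlewood maximal operator. Functions called $g$ are real valued. Let
\[
 \psi_j=p_j\sqrt w,\qquad K_n(x,y)=\sum_{j<n}\psi_j(x)\psi_j(y),\qquad T_ng(x)=\int K_n(x,y)g(y)\,dy,
\]
so that $T_n(f\sqrt w)=(S_nf)\sqrt w$. Multiplying $w$ by a constant does not change $T_n$, so we no longer ask that $\int w=1$. Affine changes of variable preserve all the operator norms we consider.

\begin{definition}
A weight $w=e^{-V}$ is regular if $V$ is smooth on $\R$ and $V''$ is bounded above and below by positive constants.
\end{definition}

These two constants never enter our estimates.

\begin{lem}\label{lem: reduction}
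Let $w$ be a log-concave density.
\begin{enumerate}
\item[(a)] There are regular weights $w_m$, converging to $w$ at every continuity point, whose functions $\psi_j$ converge to those of $w$ in every $L^p$, $1\le p<\infty$.
\item[(b)] $\|\psi_j\|_p\|\psi_j\|_{p'}$ is bounded by a constant depending only on $j$.
\end{enumerate}
\end{lem}

\begin{proof}
Normalize $w$ to have mean $0$ and variance $1$. It is standard (see \cite{KS}) that then $w(x)\le Ce^{-c|x|}$, and $w\ge c$ on $[-c,c]$, with absolute constants. The lower bound controls the coefficients of $p_j$, and the upper bound then gives (b). For (a), convolve $w$ with a Gaussian of variance $1/m$ and multiply by $e^{-x^2/m}$. These weights are regular and have a common exponential majorant, so their moments, and hence their orthonormal polynomials, converge. Dominated convergence finishes the proof.
\end{proof}

It therefore suffices to prove \eqref{eq: maximal} and \eqref{eq: mean} for regular weights and for $n$ larger than an absolute constant.

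Let $w=e^{-V}$ be regular. We recall some classical facts, for which see \cite[Chapter IV]{ST} and \cite[Chapter 2]{LL}. For $t>0$ the equilibrium measure $\mu_t$ minimizes $\int V d\mu-\iint\log|x-y|\,d\mu\, d\mu$ among positive measures of mass $t$. Its support is a compact interval $I_t=[\alpha_t,\beta_t]$, which increases with $t$. If $\omega_t$ is the arcsine probability measure of $I_t$, then
\begin{equation}\label{eq: MRS}
 \int V'\,d\omega_t=0,\qquad \int yV'(y)\,d\omega_t(y)=2t,\qquad \mu_t=\int_0^t\omega_s\,ds .
\end{equation}
The last identity is the formula of Buyarov and Rakhmanov \cite{BR}. For an integer $n\ge1$ the function
\[
 \Phi_n(z)=c_n\exp\int\log(z-y)\,d\mu_n(y)
\]
is analytic and zero-free off $I_n$. We choose $c_n>0$ so that $Q=V-2\log|\Phi_n|$ vanishes on $I_n$. On each of the two remaining half-lines $Q$ is non-negative and convex. Boundary values are always taken from the upper half-plane $\C^+$. Thus
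\[
 \Phi_n=e^{i\theta_n}/\sqrt w\quad\text{on }I_n,\qquad \theta_n(x)=\pi\mu_n((x,\infty)).
\]
If $\mathfrak g_t$ is the Green function of $\C\setminus I_t$ with pole at infinity, \eqref{eq: MRS} gives
\begin{equation}\label{eq: green}
 \log|\Phi_n(z)/\Phi_m(z)|=\int_m^n\mathfrak g_t(z)\,dt\qquad(m\le n),
\end{equation}
since the two sides differ by a constant and vanish on $I_m$. Finally, suppose that $I_n=[-1,1]$ and put $v(x)=\int\frac{V'(x)-V'(y)}{x-y}\,d\omega_n(y)$. Then $\mu_n$ has a density $\mu_n'$, and
\begin{equation}\label{eq: density}
 \mu_n'(x)=\frac{\sqrt{1-x^2}}{2\pi}\,v(x)\quad(|x|<1),\qquad |Q'(x)|=\sqrt{x^2-1}\,v(x)\quad(|x|>1).
\end{equation}

Throughout, $d(z)=\dist(z,\{-1,1\})$.

\begin{lem}\label{lem: regularity}
Let $w$ be regular, $I_n=[-1,1]$ and $\mu=\mu_n$. There is an absolute $\kappa>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For intervals $J\subseteq J'\subseteq[-1,1]$,
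\[
 \big(|J|/|J'|\big)^{3/2}\lesssim \mu(J)/\mu(J')\lesssim\big(|J|/|J'|\big)^{\kappa}.
\]
\item[(b)] If $J\subseteq(-1,1)$ is an interval with $|J|\lesssim\min_Jd$, then $\int_JV''+\mu(J)/|J|\lesssim\inf_J\mu'$.
\item[(c)] $Q(\pm(1+\delta))\gtrsim\mu(B(\pm1,\delta))$ for $0<\delta\le2$.
\end{enumerate}
\end{lem}

\begin{proof}
In \eqref{eq: density} write $V'(x)-V'(y)$ as an integral of $V''$. The substitution $x=\tanh a$, $y=\tanh b$ turns $\sqrt{1-x^2}\,dy/(|x-y|\sqrt{1-y^2})$ into $db/\sinh|a-b|$, and we obtain
\[
 \mu'(x)=\frac1{2\pi^2}\int_{-1}^1\Gamma_s(x)V''(s)\,ds,\qquad \Gamma_s(x)=\arcsinh\frac{\sqrt{(1-x^2)(1-s^2)}}{|x-s|}.
\]
Up to a factor, $\Gamma_s$ is the equilibrium density of an asymmetric Laplace weight with mode $s$. Let $D_J=\max_Jd\ge|J|/2$. We claim that
\begin{equation}\label{eq: average}
 \frac1{|J|}\int_J\Gamma_s\asymp\arcsinh\tau_s(J),\qquad \tau_s(J)=\frac{\sqrt{D_J\,d(s)}}{|J|+\dist(s,J)} .
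\end{equation}
The lower bound holds because $d\ge D_J/2$ on at least half of $J$. The upper bound is immediate if $\dist(s,J)\ge|J|$. If $\dist(s,J)\le|J|\le d(s)$, then $\tau_s(J)\gtrsim1$ and we only have to average a logarithmic singularity. In the remaining case $d(s)\le|J|$. From $d(x)\le d(s)+|x-s|$ we get $\Gamma_s(x)\lesssim\sqrt{d(s)/|x-s|}$, whose average is $\lesssim\sqrt{d(s)/|J|}\lesssim\min(1,\tau_s(J))$. This proves the claim.

For $J\subseteq J'$ we have $D_{J'}\le3D_J|J'|/|J|$, so $\tau_s(J')\lesssim(|J'|/|J|)^{1/2}\tau_s(J)$. As $V''\ge0$, the first inequality in (a) follows. It shows that $\mu$ is doubling on $[-1,1]$, and the second inequality holds for every doubling measure on an interval.

Under the assumption of (b), $d\asymp D_J$ on all of $J$. Hence $\inf_J\Gamma_s\gtrsim\arcsinh\tau_s(J)$, which is $\gtrsim1$ when $s\in J$. Together with \eqref{eq: average} this gives (b).

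For (c), keep only $y\in[s-d(s),s]$ in the inner integral below and use \eqref{eq: average}:
\[
 v(1+\delta)\ge\int_{-1}^1\int_{-1}^s\frac{d\omega_n(y)}{1+\delta-y}\,V''(s)\,ds\gtrsim\int_{-1}^1\frac{\sqrt{d(s)}\,V''(s)}{\delta+1-s}\,ds\gtrsim\frac{\mu(B(1,\delta))}{\delta^{3/2}} .
\]
So $\delta Q'(1+\delta)\gtrsim\mu(B(1,\delta))$. Convexity gives $Q(1+\delta)\ge\frac\delta2Q'(1+\frac\delta2)$, and we conclude by (a).
\end{proof}

We end the section with the Carleson operator attached to the phases $\theta_n$,
\[
 \Car g(x)=\sup\Big\{\Big|\int_{a<|x-y|<b}\frac{e^{-i\theta_n(y)}g(y)}{x-y}\,dy\Big| : n\ge1,\ 0<a<b,\ B(x,b)\subseteq I_n\Big\}.
\]
An empty supremum is $0$. The next result is proved in Section \ref{sec: modulation}.

\begin{prop}\label{prop: carleson operator}
For $w$ regular and $1<p<\infty$, $\|\Car g\|_p\lesssim\|g\|_p$.
\end{prop}

\section{Pointwise bounds}\label{sec: pointwise}

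In this section $w$ is regular and $n\ge1$ is fixed. We normalize so that $I_n=[-1,1]$ and $c_n=1$, and we drop the index from $\mu$, $\Phi$ and $\theta$. Put $\eta(z)=\dist(z,[-1,1])$. For $1\le L\le n$ let
\[
 \ell_L(x)=\min\{\varepsilon:\mu(B(x,\varepsilon))\ge L\},\qquad \Omega_L=\{x+i\varepsilon:\varepsilon\ge\ell_L(x)\}.
\]
The function $\ell_L$ is $1$-Lipschitz. We begin by discretizing $\mu$ at barycenters, following Totik \cite{Tot}.

\begin{lem}\label{lem: discretize}
There is a polynomial $\Pi$ of degree $n$ with $|\Pi|\asymp|\Phi|$ on $\C^+\cup\R$.
\end{lem}

\begin{proof}
Cut $[-1,1]$ into consecutive intervals $J_1,\dots,J_n$ of $\mu$-mass one, with barycenters $x_j$, and let $\Pi(z)=\prod_j(z-x_j+i|J_j|)$. For real $x$ we have $\log|\Pi(x)/\Phi(x)|=\sum_je_j$, where
\[
 e_j=\tfrac12\log\big((x-x_j)^2+|J_j|^2\big)-\int_{J_j}\log|x-y|\,d\mu(y).
\]
Jensen's inequality gives $e_j\ge0$. With $D_j=|J_j|+\dist(x,J_j)$ we also have $e_j\lesssim|J_j|^2/D_j^2$. This follows from Taylor's formula at $x_j$ if $\dist(x,J_j)\ge|J_j|$, and from the upper bound in Lemma \ref{lem: regularity}(a) otherwise. Let $J_k$ be an interval nearest to $x$. Then $J_j$ lies in a subinterval of $[-1,1]$ of length at most $D_j$ and mass at least $|j-k|$. Hence $|j-k|\lesssim(D_j/|J_j|)^{3/2}$ and $e_j\lesssim(1+|j-k|)^{-4/3}$. So $\log|\Pi/\Phi|$ is bounded on $\R$ by an absolute constant. It is harmonic in $\C^+$ and vanishes at infinity, and the maximum principle applies.
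\end{proof}

If $P$ is a real polynomial of degree at most $n$, Cauchy's formula for $F=P/\Phi$ reads
\begin{equation}\label{eq: cauchy}
 F(z)=F(\infty)+\frac1\pi\int_{-1}^1\frac{\Im F(y)}{y-z}\,dy,\qquad |F|=|P|\sqrt w\ \text{ on }[-1,1].
\end{equation}
For degrees below $n$ we have $F(\infty)=0$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq: christoffel}
 \sum_{j<n}|p_j(z)|^2\lesssim\frac{|\Phi_n(z)|^2}{\dist(z,I_n)}\qquad(z\notin I_n).
\end{equation}
This inequality does not depend on our normalization.

Now let $P$ be a real combination of $p_{n-1}$ and $p_n$, and put
\[
 \varphi=P\sqrt w,\qquad \widehat P(z)=\frac1{2\pi}\int\frac{P(y)w(y)}{z-y}\,dy,\qquad F=P/\Phi,\qquad H=\widehat P\,\Phi .
\]
Since $w$ is regular, $F$ and $H$ are continuous on $\C^+\cup\R$. By orthogonality they have real limits at infinity. If $a_j$ is the leading coefficient of $p_j$, then
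\begin{equation}\label{eq: coordinates}
 P=F(\infty)\,p_n/a_n+2\pi H(\infty)\,a_{n-1}p_{n-1}.
\end{equation}
Orthogonality also shows that for a polynomial $s$ of degree at most $n$, the functions $s(z)\widehat P(z)$ and $\frac1{2\pi}\int\frac{sPw}{z-y}\,dy$ differ by a constant, which is real if $s$ is real. Taking $s=P$,
\begin{equation}\label{eq: poisson}
 -\Im(FH)(z)=\frac{\Im z}{2\pi}\int\frac{\varphi^2(y)}{|z-y|^2}\,dy .
\end{equation}
Define $h=|F|+|H|$ on $\C^+$, and $h=|F|$ on $\R\setminus[-1,1]$. This function satisfies a Harnack-type inequality.

\begin{lem}\label{lem: descent}
Let $z=x+i\varepsilon\in\C^+$. Then $h(x+it)\lesssim(\varepsilon/t)^{1/2}h(z)$ for $0<t\le\varepsilon$. If $|x|>1$ and $d(x)\le\varepsilon$, then $h(x)\lesssim(\varepsilon/d(x))^{1/2}h(z)$.
\end{lem}

\begin{proof}
By Lemma \ref{lem: discretize}, $|H|\asymp|\Pi\widehat P|$ on $\C^+$ and $|\Pi|\sqrt w\lesssim1$ on $\R$. Differentiate \eqref{eq: cauchy} and the formula for $s\widehat P$ with $s=\Pi$. At $\zeta=x+it$ we get, by Cauchy--Schwarz and \eqref{eq: poisson},
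\[
 |F'(\zeta)|+|(\Pi\widehat P)'(\zeta)|\lesssim\int\frac{|\varphi(y)|}{|\zeta-y|^2}\,dy\lesssim t^{-1/2}\,\frac\varepsilon t\Big(\int\frac{\varphi^2(y)}{|z-y|^2}\,dy\Big)^{1/2}\lesssim\frac{\varepsilon^{1/2}}{t^{3/2}}\,h(z).
\]
Integration in $t$ gives the first claim. For $F'$ only $y\in[-1,1]$ is involved. So if $|x|>1$, the bound for $F'$ at $t=d(x)$ holds, up to a constant, for all $t\le d(x)$. This gives the second claim.
\end{proof}

Next we extend $e^{-2i\theta}$ from $(-1,1)$ into $\C^+$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $\zeta=\xi+i\eta$ with $|\xi|<1$ and $\eta\ge0$ put
\[
 E(\zeta)=\chi\Big(\frac{8\eta}{1-\xi^2}\Big)\,\Phi(\zeta)^{-2}\exp\Big(V(\xi)+\frac i2\big(V(\xi+\eta)-V(\xi-\eta)\big)\Big),
\]
and put $E=0$ for $|\xi|\ge1$. Then $E$ vanishes unless $\eta\le d(\xi)/4$. Since
\[
 |\Phi(\zeta)|^{-2}e^{V(\xi)}=\exp\Big(-\int\log\Big(1+\frac{\eta^2}{(\xi-y)^2}\Big)d\mu(y)\Big)\le2^{-\mu(B(\xi,\eta))}
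\]
and $V'$ is increasing, we have $|E|\le1$ and
\begin{equation}\label{eq: dbar}
 |\bar\partial E(\zeta)|\lesssim\Big(\int_{B(\xi,\eta)}V''+\frac\eta{d(\xi)^2}\Big)2^{-\mu(B(\xi,\eta))}.
\end{equation}
Let $\gamma(z)=\big(\frac{z-1}{z+1}\big)^{1/4}$, with $\gamma(\infty)=1$, and
\[
 \Xi_\pm=\gamma^{\pm1}(F-iEH\pm H).
\]
Plemelj's formula gives $\Im\widehat P=-Pw/2$ on $\R$. On $(-1,1)$ this says that
\begin{equation}\label{eq: amplitude}
 \varphi=-2\Im(He^{-i\theta}),
\end{equation}
or equivalently $F-iEH=-i\overline H$. As $\arg\gamma=\pi/4$ there, $\Xi_+$ and $\Xi_-$ are real on $(-1,1)$. On the rest of the line $|\Im\Xi_\pm|=\frac12|\gamma|^{\pm1}|F|e^{-Q}$.

Extend $\Xi_\pm$ by $\Xi_\pm(\bar z)=\overline{\Xi_\pm(z)}$. The extension is continuous across $(-1,1)$, is $O(d^{-1/4})$ near $\pm1$, and has a real limit at infinity. Its distributional derivative $\sigma_\pm=\frac1\pi\bar\partial\Xi_\pm$ is therefore a finite measure, and the Cauchy--Pompeiu formula gives
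\begin{equation}\label{eq: pompeiu}
 \Xi_\pm(z)=\Xi_\pm(\infty)+\int\frac{d\sigma_\pm(\zeta)}{z-\zeta},\qquad z\in(\C\setminus\R)\cup(-1,1).
\end{equation}
The measures $|\sigma_\pm|$ are symmetric about $\R$, and on the closed upper half-plane
\begin{equation}\label{eq: sigma}
 d|\sigma_\pm|\lesssim|\gamma|^{\pm1}h\,d\sigma,\qquad\text{where }\ d\sigma=|\bar\partial E|\,d\xi\,d\eta+e^{-Q(y)}\mathbf 1_{\{|y|>1\}}\,dy .
\end{equation}
The key estimate says that $\sigma$ is small when seen from $\Omega_L$.

\begin{lem}\label{lem: key}
For $z\in\Omega_L$, let $R=|\zeta-\bar z|$ and
\[
 W(z,\zeta)=\Big(\frac R{\eta(\zeta)}\Big)^{1/2}\Big(1+\frac R{d(\zeta)}\Big)^{1/4}\frac1{|\zeta-z|}.
\]
Then $\int W(z,\zeta)\,d\sigma(\zeta)\lesssim L^{-1/8}$.
\end{lem}

\begin{proof}
Write $z=x+i\varepsilon$. First take $\zeta=y>1$. Since $B(x,\varepsilon)$ meets $[-1,1]$, we have $|x-1|\le R$, and so $y-1\le2R$ and $\ell_L(1)\le2R$. Thus $W\lesssim(y-1)^{-3/4}\ell_L(1)^{-1/4}$. By Lemma \ref{lem: regularity}(c) and convexity,
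\begin{equation}\label{eq: decay}
 Q(1+\delta)\gtrsim\delta/\ell_1(1)\qquad(\delta\ge\ell_1(1)).
\end{equation}
This half-line therefore contributes $\lesssim(\ell_1(1)/\ell_L(1))^{1/4}\lesssim L^{-1/6}$, by Lemma \ref{lem: regularity}(a). The other half-line is symmetric.

Now let $\zeta=\xi+i\eta$ lie in the support of $E$. On the disc $|\zeta-z|<\varepsilon/2$ we have $\eta\asymp R\asymp\varepsilon$, $W\lesssim1/|\zeta-z|$ and $\mu(B(\xi,\eta))\gtrsim L$. By \eqref{eq: dbar} and Lemma \ref{lem: regularity}(b), $|\bar\partial E|\lesssim e^{-cL}/\varepsilon$ there. The disc contributes $\lesssim e^{-cL}$.

Off the disc $|\zeta-z|\asymp R$. For $r=\varepsilon,2\varepsilon,4\varepsilon,\dots$ consider the shell $r\le R<2r$. In it $\eta\le\min(2r,d(\xi)/4)$, and $\xi$ lies in the interval $J_r=B(x,2r)\cap(-1,1)$, of length $\asymp\min(r,1)$. Divide $J_r$ into intervals $J$ on which $\min(r,d(\xi))\asymp|J|$, with boundedly many of each dyadic length. Fix one of them and let $N=\mu(J)$. The intervals $B(\xi,\eta)$ with $\xi\in J$ lie in one interval of length $\asymp|J|$ to which Lemma \ref{lem: regularity}(b) applies. On that interval $\mu'\gtrsim N/|J|$, and the integral of $V''$ is $\lesssim N/|J|$. Integrating \eqref{eq: dbar} in $\xi$, we find that the part of the shell above $J$ satisfies
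\begin{equation}\label{eq: shell}
 \int u(\eta)\,d\sigma\lesssim\frac{1+N}{|J|}\int_0^{C|J|}u(\eta)\,\eta\,e^{-cN\eta/|J|}\,d\eta\qquad\text{for every }u\ge0 .
\end{equation}
On this part $W\lesssim(r\eta)^{-1/2}(r/|J|)^{1/4}$. Since $N\gtrsim(|J|/r)^{3/2}\mu(J_r)$, its contribution is
\[
 \lesssim(|J|/r)^{1/4}(1+N)^{-1/2}\le(|J|/r)^{1/4}N^{-1/8}\lesssim(|J|/r)^{1/16}\mu(J_r)^{-1/8}.
\]
The sum over $J$ is $\lesssim\min(1,r^{-1/16})\mu(J_r)^{-1/8}$. Finally $\mu(J_r)\ge L$ for all $r$, and $\mu(J_r)\gtrsim L(r/\varepsilon)^\kappa$ for $r\le1$. So the sum over $r$ is $\lesssim L^{-1/8}$.
\end{proof}

We now find one polynomial that is small at $1$ and another that is small at $-1$. Put $\gamma_1=\gamma$ and $\gamma_2=1/\gamma$. Objects attached to $P_k$ carry the index $k$.

\begin{prop}\label{prop: two solutions}
There is an absolute integer $L$ with the following property. If $n\ge L$, there are real combinations $P_1,P_2$ of $p_{n-1}$ and $p_n$ such that on $\Omega_L$
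\[
 |F_k-iEH_k-\gamma_k|+|H_k-(-1)^k\gamma_k|\le\tfrac1{10}|\gamma_k|,\qquad k=1,2 .
\]
In particular $h_k\lesssim|\gamma_k|$ on $\Omega_L$.
\end{prop}

\begin{proof}
We construct $P_1$. For $P_2$ one exchanges the two endpoints, and $\Xi_+$ with $\Xi_-$. The implied constants in this proof do not depend on $L$.

Let $z_0=1+i\ell_L(1)$. The condition $\Re\Xi_+(z_0)=0$ is one real linear equation, so some $P\ne0$ satisfies it. The number $M=\sup_{\Omega_L}h/|\gamma|$ is positive and finite. Let $z\in\Omega_L$, let $\zeta$ be a point at which $\sigma$ has positive density, and put $R=|\zeta-\bar z|$ and $\zeta^*=\Re\zeta+2iR$. Then $\zeta^*\in\Omega_L$ and $\eta(\zeta)\le2R$. Lemma \ref{lem: descent} gives
\begin{equation}\label{eq: star}
 h(\zeta)\lesssim M\Big(\frac R{\eta(\zeta)}\Big)^{1/2}|\gamma(\zeta^*)|,\qquad\text{and}\qquad|\zeta^*\mp1|\asymp R+|\zeta\mp1|\asymp R+|z\mp1| .
\end{equation}
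In particular $|\gamma(\zeta^*)/\gamma(\zeta)|^{\pm1}\lesssim(1+R/d(\zeta))^{1/4}$. By \eqref{eq: pompeiu}, \eqref{eq: sigma} and Lemma \ref{lem: key},
\begin{equation}\label{eq: minus}
 |\Xi_-(z)-\Xi_-(\infty)|\lesssim ML^{-1/8}.
\end{equation}

For $\Xi_+$ we subtract $\frac12(\Xi_+(z_0)+\Xi_+(\bar z_0))=0$ in \eqref{eq: pompeiu}. Let $R_0=|\zeta-\bar z_0|$. Then $|\zeta-1|\le R_0\asymp|\zeta-z_0|$, and $|z-z_0|\le|z-\bar z_0|\le3|z-1|$. Therefore
\[
 \frac{|\Xi_+(z)|}{|\gamma(z)|^2}\lesssim\int Y\,d\sigma,\qquad Y=\frac{|z-1|^{1/2}|z+1|^{1/2}\,|\gamma(\zeta)|\,h(\zeta)}{|\zeta-z|\,R_0}.
\]
Suppose that $R_0\ge|z-1|/2$. Then $|\zeta^*-1|\lesssim R_0$, and $|z+1|\lesssim|\zeta^*+1|$, so \eqref{eq: star} yields
\[
 Y\lesssim M\Big(\frac R{\eta(\zeta)}\Big)^{1/2}\frac{|\zeta^*+1|^{1/4}}{|\zeta+1|^{1/4}\,|\zeta-z|}\lesssim MW(z,\zeta).
\]
Suppose instead that $R_0<|z-1|/2$, so that $|\zeta-z|\ge|z-1|/2$. We use \eqref{eq: star} with $z_0$ in place of $z$, and call the corresponding point $\zeta_0^*$. Since $|z+1|R_0/|z-1|\le R_0+1\lesssim|\zeta_0^*+1|$,
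\[
 Y\lesssim M\Big(\frac{R_0}{\eta(\zeta)}\Big)^{1/2}\frac{(|z+1|R_0/|z-1|)^{1/2}}{|\zeta+1|^{1/4}|\zeta_0^*+1|^{1/4}R_0}\lesssim MW(z_0,\zeta).
\]
Lemma \ref{lem: key} now gives
\begin{equation}\label{eq: plus}
 |\Xi_+(z)|\lesssim ML^{-1/8}|\gamma(z)|^2 .
\end{equation}
We have $2(F-iEH)=\Xi_+/\gamma+\gamma\Xi_-$ and $2H=\Xi_+/\gamma-\gamma\Xi_-$. Hence $M\lesssim|\Xi_-(\infty)|+ML^{-1/8}$. For large $L$ this forces $M\lesssim|\Xi_-(\infty)|$. We may thus scale $P$ so that $\Xi_-(\infty)=2$, and then $M\lesssim1$. The proposition follows from \eqref{eq: minus} and \eqref{eq: plus} once $L$ is large enough.
\end{proof}

From now on $L$ is this absolute constant. We write $\ell=\ell_L$, $z_x=x+i\ell(x)$ and
\[
 G_1(x)=\Big(\frac{|x-1|+\ell(1)}{|x+1|+\ell(-1)}\Big)^{1/4},\qquad G_2=1/G_1 .
\]
Since $\ell$ is $1$-Lipschitz, $G_k(x)\asymp|\gamma_k(z_x)|$.

\begin{cor}\label{cor: pointwise}
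Let $n\ge L$. For all real $x$,
\[
 |\varphi_k(x)|\lesssim G_k(x)e^{-c|x|},\qquad K_n(x,x)\lesssim1/\ell(x),
\]
where $c>0$ is absolute. Moreover there is $b\asymp1$ such that
\begin{equation}\label{eq: CD}
 \sum_{j<n}p_j(z)p_j(y)=b\,\frac{P_1(z)P_2(y)-P_2(z)P_1(y)}{z-y}.
\end{equation}
\end{cor}

\begin{proof}
By \eqref{eq: coordinates} and the Christoffel--Darboux formula, \eqref{eq: CD} holds with $1/b=2\pi(F_1H_2-F_2H_1)(\infty)$. This is $\asymp1$ by Proposition \ref{prop: two solutions}.

For $|x|\le1$, Lemma \ref{lem: regularity}(a) gives $\mu(B(x,t\ell(x)))\lesssim t^\kappa+t^{3/2}$, and so
\[
 2\log\frac{|\Phi(z_x)|}{|\Phi(x)|}=\int\log\Big(1+\frac{\ell(x)^2}{(x-y)^2}\Big)d\mu(y)\lesssim1 .
\]
The same holds for $1<x\le1+\ell(1)$, where $\ell(x)\le2\ell(1)$ and $|x-y|\ge|1-y|$, and similarly near $-1$. For all these $x$ we get $|\Phi(z_x)|^2w(x)\lesssim1$. The polynomials $P_k$ and $p_j$ have only real zeros, so their moduli are at least as large at $z_x$ as at $x$. The two bounds now follow from Proposition \ref{prop: two solutions} and \eqref{eq: christoffel}.

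For the remaining $x$ we have $|x|>1$ and $d(x)\le\ell(x)\le2d(x)$. Then \eqref{eq: christoffel} applies directly, and Lemma \ref{lem: descent} gives $|F_k(x)|\lesssim G_k(x)$. Since $|\varphi_k|=|F_k|e^{-Q/2}$, we conclude by \eqref{eq: decay}.
\end{proof}

\section{Mean convergence}\label{sec: mean}

The statements of Theorem \ref{thm: mean} about norms follow from the next result.

\begin{thm}\label{thm: norms}
For every log-concave $w$ and $4/3<p<4$, we have $\|T_n\|_{p\to p}\lesssim1$. For $n$ larger than an absolute constant, $\|T_{n+1}-T_{n-1}\|_{4\to4}\gtrsim(\log n)^{1/4}$.
\end{thm}

\begin{proof}
By Lemma \ref{lem: reduction} we may work in the setting of Section \ref{sec: pointwise} with $n\ge L$. If $\mathcal H$ is the Hilbert transform, \eqref{eq: CD} gives
\[
 T_ng=\pi b\big(\varphi_1\mathcal H(\varphi_2g)-\varphi_2\mathcal H(\varphi_1g)\big).
\]
For $0\le s<1$ the functions $(|x-e|+a)^{-s}$ are $A_1$ weights, uniformly in $e\in\R$ and $a\ge0$. Each $G_k^p$ has the form $u_1u_2^{1-p}$, where $u_1$ and $u_2$ are such functions with $s=p/4$ and $s=p'/4$. So $G_k^p\in A_p$ with a bound depending only on $p$. By the theorem of Hunt, Muckenhoupt and Wheeden \cite{HMW},
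\[
 \|\varphi_1\mathcal H(\varphi_2g)\|_p\lesssim\|G_1\mathcal H(\varphi_2g)\|_p\lesssim\|G_1\varphi_2g\|_p\lesssim\|g\|_p .
\]
The other term is treated in the same way.

For the lower bound take $z=1+iR$ with $\ell(1)\le R\le1$. Here $E(z)=0$ and $\arg\gamma_2^2(z)\in[-\pi/4,-1/2]$. Proposition \ref{prop: two solutions} and \eqref{eq: poisson} give
\[
 \int\frac{R\,\varphi_2^2(y)}{(y-1)^2+R^2}\,dy\gtrsim R^{-1/2}.
\]
Since $\varphi_2^2(y)\lesssim|y-1|^{-1/2}$, this remains true when the integral is restricted to $cR\le|y-1|\le R/c$, for a small absolute $c$. On that set $\int\varphi_2^4\gtrsim1$ and $\int|\varphi_2|\gtrsim R^{3/4}$. Lemma \ref{lem: regularity}(a) gives $\ell(1)\lesssim n^{-2/3}$. Hence, for large $n$,
\[
 \int_0^2\varphi_2^4\gtrsim\log n,\qquad\int_0^2|\varphi_2|\gtrsim1,\qquad\text{while }|\varphi_1|\lesssim1\text{ on }[0,2].
\]
On $[-2,0]$ the same holds with the indices exchanged. Let $g=\mathbf 1_{[0,2]}\operatorname{sign}\varphi_2$ and write $(T_{n+1}-T_{n-1})g=\lambda_1\varphi_1+\lambda_2\varphi_2$. Pairing with $\varphi_2$ and using $\|\varphi_k\|_2\lesssim1$ shows that $\max|\lambda_k|\gtrsim1$. Therefore $\|\lambda_1\varphi_1+\lambda_2\varphi_2\|_4\gtrsim(\log n)^{1/4}$.
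\end{proof}

Thus the $T_n$ are never uniformly bounded on $L^4$. They are self-adjoint contractions of $L^2$, so duality and interpolation exclude every $p\notin(4/3,4)$.

For $1<p<\infty$ the $\psi_j$ span a dense subspace of $L^p(\{w>0\})$. Indeed, if $g\in L^{p'}$ annihilates them, then the Fourier transform of $g\sqrt w$ is analytic in a strip and vanishes to infinite order at $0$. Convergence in norm for $4/3<p<4$ follows.

\section{Maximal partial sums}\label{sec: maximal}

The endpoints of $I_n$ move with $n$, so the weighted estimate of the last section cannot be combined directly with a supremum over $n$. We separate the contribution of the endpoints by means of
\[
 U_ng(z)=\frac1{\Phi_n(z)}\sum_{j<n}\Big(\int g\psi_j\Big)p_j(z).
\]
We write $\ell^{(n)}$ for the function $\ell$ attached to $\mu_n$.

\begin{prop}\label{prop: domination}
Let $w$ be regular, $n\ge L$, $4/3<q<2$, $4/3<p<4$ and $g\in L^p$. Given $x\in\R$, let $e$ be an endpoint of $I_n$ nearest to $x$, and let $\delta=|x-e|+\ell^{(n)}(e)$. Then
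\begin{equation}\label{eq: local}
 |T_ng(x)|\lesssim\Car g(x)+\M_qg(x)+\delta^{-1/p}\|g\|_p,
\end{equation}
and for every $A\ge1$,
\begin{equation}\label{eq: global}
 |T_ng(x)|\lesssim\Car g(x)+A^{1/4}\big(\M_qg(x)+|U_ng(e+iA\delta)|\big).
\end{equation}
\end{prop}

\begin{proof}
The statement is affine invariant, so we use the normalization of Section \ref{sec: pointwise} with $e=1$ and $x\ge0$. Note that $\ell(x)\le\delta$. Abbreviate $m=\M_qg(x)$ and $m^*=m+\Car g(x)$, and put
\[
 \Lambda_k(z)=\int\frac{\varphi_k(y)g(y)}{z-y}\,dy .
\]

\emph{Step 1: estimates without cancellation.} Let $R\ge\ell(x)$. Since $q'<4$, the $L^{q'}$ average of $G_k$ over $B(x,R)$ is $\lesssim|\gamma_k(x+iR)|$. The latter quantity grows at most like $R^{1/4}$. H\"older's inequality on the intervals $B(x,2^jR)$ therefore gives
\begin{equation}\label{eq: holder}
 \int\frac{R\,G_k(y)|g(y)|}{(R+|x-y|)^2}\,dy\lesssim|\gamma_k(x+iR)|\,m .
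\end{equation}
In particular, if $z$ and $z'$ have imaginary parts at least $R$ and lie within $O(R)$ of $x$, then
\begin{equation}\label{eq: increment}
 |\Lambda_k(z)-\Lambda_k(z')|\lesssim|\gamma_k(x+iR)|\,m .
\end{equation}
In the formula for $K_n(x,y)$ given by \eqref{eq: CD}, replace the denominator $x-y$ by $z_x-y$. The error has modulus $|K_n(x,y)|\,\ell(x)/|z_x-y|$. For $|x-y|\le\ell(x)/2$ we have $|K_n(x,y)|^2\le K_n(x,x)K_n(y,y)\lesssim\ell(x)^{-2}$. For other $y$ we use $|\varphi_k|\lesssim G_k$ and \eqref{eq: holder}. This gives
\begin{equation}\label{eq: start}
 |T_ng(x)|\lesssim m+G_2(x)|\Lambda_1(z_x)|+G_1(x)|\Lambda_2(z_x)| .
\end{equation}

\emph{Step 2: the scales between $\ell(x)$ and $\delta$.} We show that
\begin{equation}\label{eq: middle}
 |\Lambda_k(z_x)-\Lambda_k(1+i\delta)|\lesssim G_k(x)\,m^* .
\end{equation}
For $\ell(x)\le R\le\delta$ we have $|\gamma_k(x+iR)|\asymp G_k(x)$. So \eqref{eq: increment} suffices if $\ell(x)\ge\delta/10$. Otherwise $0\le x<1$, and $d_0=d(x)$ satisfies $4\ell(x)\le d_0\asymp\delta$. Let $B=B(x,d_0/2)$. By \eqref{eq: holder} with $R=\delta$, it is enough to bound $\int_B\varphi_k g\,dy/(z_x-y)$. Recall \eqref{eq: amplitude} and the identity $2H=\Xi_+/\gamma-\gamma\Xi_-$, applied to $P=P_k$. It is thus enough to bound, for $z\in\{z_x,\bar z_x\}$ and both signs,
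\begin{equation}\label{eq: superposition}
 \int_B\frac{\Xi_\pm(y)\gamma(y)^{\mp1}e^{-i\theta(y)}g(y)}{z-y}\,dy=\gamma(x)^{\mp1}\Big(\Xi_\pm(z)Z(z)-\int\frac{Z(\zeta)}{z-\zeta}\,d\sigma_\pm(\zeta)\Big).
\end{equation}
Here
\[
 Z(\zeta)=\int_B\Big(\frac{\gamma(y)}{\gamma(x)}\Big)^{\mp1}\frac{e^{-i\theta(y)}g(y)}{\zeta-y}\,dy,
\]
and \eqref{eq: superposition} follows from \eqref{eq: pompeiu} by partial fractions.

Let $\zeta\notin[-1,1]$ be in the closed upper half-plane, and let $R=|\zeta-\bar z_x|$. For $y\in B$ with $|x-y|>2R$, the kernel of $Z(\zeta)$ differs from $e^{-i\theta(y)}/(x-y)$ by $O(1/d_0+R/|x-y|^2)$. On $B(x,2R)$ we use H\"older's inequality and $1/q<3/4$. Hence
\begin{equation}\label{eq: Z}
 |Z(\zeta)|+|Z(\bar\zeta)|\lesssim\big(R/\eta(\zeta)\big)^{3/4}m^* .
\end{equation}
As $|\gamma(x)^{\mp1}\Xi_\pm(z)|\lesssim h_k(z_x)\lesssim G_k(x)$, the first term on the right of \eqref{eq: superposition} is acceptable. By \eqref{eq: sigma}, the second is at most a constant times
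\begin{equation}\label{eq: second}
 \int\Big|\frac{\gamma(\zeta)}{\gamma(x)}\Big|^{\pm1}h_k(\zeta)\,\frac{|Z(\zeta)|+|Z(\bar\zeta)|}{|\zeta-z_x|}\,d\sigma(\zeta).
\end{equation}

If $|\zeta-x|>3d_0/4$, then $|Z(\zeta)|+|Z(\bar\zeta)|\lesssim md_0/R$. With $\zeta^*$ as in \eqref{eq: star} we have $h_k(\zeta)\lesssim(R/\eta(\zeta))^{1/2}|\gamma_k(\zeta^*)|$ and $|\gamma(\zeta^*)/\gamma(x)|^{\pm1}\lesssim(R/d_0)^{1/4}$. The integrand of \eqref{eq: second} is therefore $\lesssim G_k(x)\,m\,(d_0/R)^{1/2}W(z_x,\zeta)$, and Lemma \ref{lem: key} applies.

If $\zeta=\xi+i\eta$ satisfies $|\zeta-x|\le3d_0/4$, then $|\gamma(\zeta)|\asymp|\gamma(x)|$. Lemma \ref{lem: descent}, used from the height $\max(\eta,\ell(\xi))$, gives $h_k(\zeta)\lesssim(1+\ell(\xi)/\eta)^{1/2}G_k(x)$. In view of \eqref{eq: Z} it remains to check that
\[
 \int_{|\zeta-x|\le3d_0/4}\Big(\frac R\eta\Big)^{3/4}\Big(1+\frac{\ell(\xi)}\eta\Big)^{1/2}\frac{d\sigma(\zeta)}{|\zeta-z_x|}\lesssim1 .
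\]
We decompose as in the proof of Lemma \ref{lem: key}, with $z=z_x$. On the disc around $z_x$ the integrand is $\lesssim W$. Only shells with $r\lesssim d_0$ occur. Each involves boundedly many intervals $J$, all with $|J|\asymp r$ and $N\asymp\mu(J_r)\ge L$. In such a shell $\ell(\xi)\le3r$, and $\mu'\gtrsim N/r$ on $B(\xi,cr)$ by Lemma \ref{lem: regularity}(b). Hence $\ell(\xi)\lesssim r/N$. By \eqref{eq: shell} and the substitution $t=N\eta/r$, the shell contributes
\[
 \lesssim N^{-1/4}\int_0^\infty t^{1/4}(1+1/t)^{1/2}e^{-ct}\,dt\lesssim\mu(J_r)^{-1/4}.
\]
These terms decay geometrically, and \eqref{eq: middle} is proved.

\emph{Step 3: the scales above $\delta$.} For $R\ge\delta$ we have $|\gamma(x+iR)|\asymp\min(1,R)^{1/4}$. For $R=\max(1,\delta)$, the factor $e^{-c|y|}$ in Corollary \ref{cor: pointwise} and \eqref{eq: holder} give $|\Lambda_k(1+iR)|\lesssim m$. If $\delta\ge1$, then \eqref{eq: start} and \eqref{eq: middle} give $|T_ng(x)|\lesssim m^*$ and we are done.

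Let $\delta<1$. Summing \eqref{eq: increment} over dyadic scales, we get for $\delta\le R\le1$
\begin{equation}\label{eq: large}
 |\Lambda_2(1+iR)|\lesssim R^{-1/4}m,\qquad|\Lambda_1(1+i\delta)-\Lambda_1(1+iR)|\lesssim R^{1/4}m .
\end{equation}
Since $G_1(x)\asymp\delta^{1/4}$, it follows that
\[
 |T_ng(x)|\lesssim m^*+\delta^{-1/4}|\Lambda_1(1+i\delta)| .
\]
Inequality \eqref{eq: local} is now a consequence of
\[
 |\Lambda_1(1+i\delta)|\lesssim\int\frac{|g(y)|\,dy}{(\delta+|y-1|)^{3/4}|y+1|^{1/4}}\lesssim\delta^{1/4-1/p}\|g\|_p .
\]
For \eqref{eq: global} let $R=A\delta$. If $R\ge1$, use $|\Lambda_1(1+i\delta)|\lesssim m$ and $\delta^{-1/4}\le A^{1/4}$. If $R<1$, take $z=1+iR$. By \eqref{eq: CD}, $U_ng(z)=b(F_1\Lambda_2-F_2\Lambda_1)(z)$. Proposition \ref{prop: two solutions} gives $|F_1(z)|\asymp R^{1/4}$ and $|F_2(z)|\asymp R^{-1/4}$. By \eqref{eq: large},
\[
 |\Lambda_1(1+i\delta)|\lesssim R^{1/4}m+|\Lambda_1(z)|\lesssim R^{1/4}\big(m+|U_ng(z)|\big).\qedhere
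\]
\end{proof}

The last term of \eqref{eq: global} is controlled by orthogonality. Define
\[
 \mathcal E_Ag(x)=\sup\big\{|U_ng(e+iA\delta)|:n\ge L,\ e\in\{\alpha_n,\beta_n\},\ \delta\ge\ell^{(n)}(e),\ |x-e|\le\delta\big\}.
\]

\begin{lem}\label{lem: edge}
For $w$ regular, $A\ge1$ and $\lambda>0$, we have $|\{\mathcal E_Ag>\lambda\}|\lesssim A^{-1}\lambda^{-2}\|g\|_2^2$.
\end{lem}

\begin{proof}
By symmetry consider right endpoints only. The level set is a union of intervals $B(e,\delta)$. By Vitali's covering lemma it suffices to bound $\sum\delta_j$ for finitely many disjoint ones $B(e_j,\delta_j)$, where $e_j=\beta_{n_j}$ and $n_1<n_2<\cdots$. Put $z_j=e_j+iA\delta_j$ and
\[
 f_j=\frac{\sqrt{A\delta_j}}{\Phi_{n_j}(z_j)}\sum_{l<n_j}p_l(z_j)\psi_l,\qquad\text{so that}\quad\Big|\int gf_j\Big|^2>A\delta_j\lambda^2 .
\]
By \eqref{eq: christoffel}, $\|f_j\|_2\lesssim1$, and for $k\le j$
\begin{equation}\label{eq: gram}
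 |\langle f_j,f_k\rangle|\le\|T_{n_k}f_j\|_2\|f_k\|_2\lesssim|\Phi_{n_k}(z_j)/\Phi_{n_j}(z_j)| .
\end{equation}
Let $2\le k\le j$ and $t\le n_k$. Then $\Re z_j\ge\beta_t$ and $|z_j-\beta_t|\ge\delta_k$, so
\[
 \cosh\mathfrak g_t(z_j)=\frac{|z_j-\alpha_t|+|z_j-\beta_t|}{|I_t|}\ge1+\frac{\delta_k}{|I_t|}.
\]
Consequently $\mathfrak g_t(z_j)\gtrsim\min(1,\delta_k/|I_t|)^{1/2}\gtrsim\omega_t(B(e_k,\delta_k))$. By disjointness the last quantity vanishes for $t\le n_{k-1}$. So \eqref{eq: MRS} gives
\[
 \int_{n_{k-1}}^{n_k}\mathfrak g_t(z_j)\,dt\gtrsim\mu_{n_k}(B(e_k,\delta_k))\ge1 .
\]
By \eqref{eq: green} and \eqref{eq: gram}, $|\langle f_j,f_k\rangle|\lesssim e^{-c|j-k|}$. Schur's test yields $\sum_j|\int gf_j|^2\lesssim\|g\|_2^2$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: carleson}]
By Lemma \ref{lem: reduction} and monotone convergence, it suffices to bound $T^*g=\max_{L\le n\le N}|T_ng|$ for regular $w$, uniformly in $N$. Let $|g|\le\mathbf 1_S$ with $|S|<\infty$, and let $4/3<q<2$. For every $A\ge1$, \eqref{eq: global} gives
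\[
 T^*g\le C_0\big(\Car g+A^{1/4}\M_qg+A^{1/4}\mathcal E_Ag\big).
\]
If $\lambda\ge3C_0$, take $A^{1/4}=\lambda/(3C_0)$. Since $\M_qg\le1$, Proposition \ref{prop: carleson operator} and Lemma \ref{lem: edge} give
\[
 |\{T^*g>\lambda\}|\lesssim(\lambda^{-4}+A^{-1/2}\lambda^{-2})|S|\lesssim\lambda^{-4}|S| .
\]
If $\lambda\le1$, take $A^{1/4}=\lambda^{(q-2)/(q+2)}$ and put $p_0=4q/(q+2)$. Using also the weak type $(q,q)$ of $\M_q$,
\[
 |\{T^*g>\lambda\}|\lesssim\big(\lambda^{-p_0}+A^{q/4}\lambda^{-q}+A^{-1/2}\lambda^{-2}\big)|S|\lesssim\lambda^{-p_0}|S| .
\]
The values $1\le\lambda\le3C_0$ are covered by $\lambda=1$. Thus $T^*$ is of restricted weak types $(p_0,p_0)$ and $(4,4)$. By the Stein--Weiss interpolation theorem it is bounded on $L^p$ for $p_0<p<4$. Finally $p_0\to8/5$ as $q\to4/3$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm: mean}]
Only almost everywhere convergence remains. Let $J$ be a compact interval with $J\subset(a,b)$, where $[a,b]$ lies in the interior of $\{w>0\}$. Let $w_m=e^{-V_m}$ be as in Lemma \ref{lem: reduction}. We claim that there is $N\ge L$ such that the interval $I_N$ of $w_m$ contains $[a,b]$ for all large $m$.

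By convexity and pointwise convergence there are $c,K>0$ and $a_0<b$ such that, for large $m$, $V_m'\le K$ on $(-\infty,b]$ and $V_m'\le-c$ on $(-\infty,a_0]$. Suppose $\beta_N\le b$. The first equation of \eqref{eq: MRS} forces $\omega_N([a_0,b])\ge c/(c+K)$, which bounds $|I_N|$. The first two equations give $2N=\int(y-\alpha_N)V_m'\,d\omega_N\le K|I_N|$, which bounds $N$. The left endpoint is symmetric, and the claim follows.

Apply \eqref{eq: local} to $w_m$ with $4/3<q<\min(p,2)$, use Proposition \ref{prop: carleson operator}, and let $m\to\infty$. We obtain
\[
 \big\|\sup_{n\ge N}|T_ng|\big\|_{L^p(J)}\le C(p,J,a,b)\|g\|_p .
\]
On the span of the $\psi_j$, which is dense in $L^p(\{w>0\})$, we have $T_ng=g$ for large $n$. Hence $T_ng\to g$ almost everywhere on $J$ for every $g\in L^p$.
\end{proof}

We close this section with the example mentioned in the introduction. Let $w(x)=e^{-x}$ on $[0,\infty)$, and let $g_n=L^{(1)}_{n-1}(x)e^{-x/2}=\sum_{j<n}L_j(x)e^{-x/2}$ in terms of Laguerre polynomials. Then $T_ng_N=g_n$ for $n\le N$. The classical estimates in \cite{AW} give $\|g_N\|_p\lesssim N^{1-1/p}$ for $4/3<p<4$. On the other hand $|g_n(x)|\gtrsim n^{-1/3}$ for $|x-4n|\le2$ and large $n$, by \cite[Theorem 8.22.8]{Sze}. So $\|\sup_n|T_ng_N|\|_p\gtrsim N^{1/p-1/3}$, and \eqref{eq: maximal} requires $p\ge3/2$.

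\section{Modulation and cancellation}\label{sec: modulation}

We use the following special case of the main theorem of \cite{BDJST}, in which the space is $\R$ and the kernel is $1/(x-y)$. Their hypothesis on the non-tangential maximal truncations is classical for this kernel.

\begin{thm}[\cite{BDJST}]\label{thm: BDJST}
Let $\Theta$ be a finite family of continuous real functions on $\R$ that vanish at $0$. Suppose that $d_B(\vartheta,\vartheta')=\osc_B(\vartheta-\vartheta')$ is a metric on $\Theta$ for every interval $B=B(x,R)$, and that the following hold for some integer $a\ge4$.
\begin{enumerate}
\item $d_{B(x',2R)}\le2^ad_{B(x,R)}$ whenever $|x-x'|\le2R$.
\item $2d_{B(x,R)}\le d_{B(x',2^aR)}$ whenever $B(x,R)\subseteq B(x',2^aR)$.
\item Every $d_B$-ball is covered by $2^a$ $d_B$-balls of half the radius.
\item For every Lipschitz function $u$ supported in $B=B(x,R)$,
\[
 \Big|\int e^{i(\vartheta-\vartheta')}u\Big|\le2^a|B|\,(\|u\|_\infty+R\|u'\|_\infty)\,(1+d_B(\vartheta,\vartheta'))^{-1/a}.
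\]
\end{enumerate}
Then for $1<p\le2$ the operator
\[
 \Car_\Theta g(x)=\sup_{\vartheta\in\Theta}\ \sup_{0<R_1<R_2}\Big|\int_{R_1<|x-y|<R_2}\frac{e^{i\vartheta(y)}g(y)}{x-y}\,dy\Big|
\]
is of restricted weak type $(p,p)$, with a constant depending only on $a$ and $p$.
\end{thm}

Under the same hypotheses $\Car_\Theta$ is bounded on $L^p$ for all $1<p<\infty$, by a standard argument. Interpolation gives the range $1<p<2$. If $g$ vanishes on the concentric interval $3B$, then $|\Car_\Theta g(x)-\Car_\Theta g(x')|\lesssim\M g(x)$ for $x,x'\in B$, because the modulation does not involve $x$. So for general $g$ the sharp maximal function of $\Car_\Theta g$ is at most a constant times $\M_{3/2}g$. The Fefferman--Stein inequality then covers $p>3/2$.

\begin{proof}[Proof of Proposition \ref{prop: carleson operator}]
It suffices to take the supremum over $n\le N$, with bounds independent of $N$. The phases $\theta_n$ are constant outside $I_n$ and violate (1), so we first modify them there. Let $\rho(x)=\frac1\pi(1-x^2)^{-1/2}$ for $|x|<1$, and $\rho(x)=d(x)^{-1/2}$ for $|x|>1$. Let $\rho_t\,dx$ be the image of $\rho\,dx$ under the increasing affine map that takes $[-1,1]$ to $I_t$. Put
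\[
 \vartheta_n(x)=-\pi\int_0^x\int_n^N\rho_t(y)\,dt\,dy,\qquad\Theta=\{\vartheta_1,\dots,\vartheta_N\}.
\]
For $t\ge n$ the density of $\omega_t$ on $I_n$ is $\rho_t$. By \eqref{eq: MRS}, $\theta_n-\theta_N+\vartheta_n$ is constant on $I_n$. Our operator is therefore at most $\Car_\Theta(e^{-i\theta_N}g)$, and it remains to verify (1)--(4) with an absolute $a$.

Since $\rho\asymp d^{-1/2}$, we have $\int_{B(x,R)}\rho\asymp R(R+d(x))^{-1/2}$. For $m<n$,
\[
 d_B(\vartheta_n,\vartheta_m)=\int_B\varrho,\qquad\text{where }\varrho=(\vartheta_n-\vartheta_m)'=\pi\int_m^n\rho_t\,dt .
\]
This gives (1) and (2). It also shows that $(\Theta,d_B)$ is isometric to a subset of $\R$, which gives (3).

For (4), let $B=B(x,R)$ and $D=\int_B\varrho$. We claim that for $0<s\le R$,
\begin{equation}\label{eq: besov}
 \inf_{B(x,2R)}\varrho\gtrsim D/R,\qquad\int_B|\varrho(y+s)-\varrho(y)|\,dy\lesssim(s/R)^{1/2}D .
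\end{equation}
Both properties are preserved by affine maps and by positive mixtures, so it is enough to check them for $\rho$. The first follows from $\rho\asymp d^{-1/2}$. For the second we use $|\rho'|\lesssim d^{-3/2}$. If $d(x)\ge4R$, this gives the bound $(s/R)D$. Otherwise $D\gtrsim R^{1/2}$, while the integral over the whole line is $\lesssim s^{1/2}$.

We may assume that $D\ge1$ and $\|u\|_\infty+R\|u'\|_\infty\le1$. Let $s=R/D$, let $\bar\varrho(y)$ be the average of $\varrho$ over $[y,y+s]$, and let $\vartheta=\vartheta_n-\vartheta_m$. Write
\[
 e^{i\vartheta}u=e^{i\vartheta}u\,(1-\varrho/\bar\varrho)-i\,(e^{i\vartheta})'\,u/\bar\varrho
\]
and integrate the second term by parts. By \eqref{eq: besov},
\[
 \Big|\int e^{i\vartheta}u\Big|\lesssim\frac RD\int_B|\varrho-\bar\varrho|+\frac RD+\frac{R^2}{D^2}\int_B|\bar\varrho'|\lesssim RD^{-1/2}.
\]
This proves (4).
\end{proof}

\end{document}
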